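# Almost sure identifiability of multivariate latent variable models with a squared exponential Gaussian process prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-linear latent variable model, a response in $\mathbb R^d$ is an unknown function of $k$ unobserved factors plus a Gaussian error. Such models are not identifiable in general, even when the function is analytic and the latent density is known. We show that for $d\ge2$, under conditions on the latent density, identifiability is restored by discarding a null set of the squared exponential Gaussian process prior. Within an explicit class of functions of prior probability one, the law of the response determines $k$, the error covariance, and the function up to a rigid motion of the latent space. The latent density may be unknown. If $k<d$, it need only have finite moments of all orders, and it is identified as well. If $k\ge d$, it suffices that it be a positive Schwartz function, so a bivariate response can identify a function of any number of factors. The proof shows that an arbitrarily short arc of the caustic of a Gaussian map into the plane determines the map. When the latent density is also identified, as it is for Gaussian factors, we deduce posterior consistency at prior-almost every parameter. With $k\ge2$ isotropic Gaussian factors and non-degenerate errors, no estimator recovers the function faster than a power of $1/\log n$.

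## 1. Introduction

Factor models explain a multivariate response through unobserved variables. Allowing a non-linear dependence on these variables gives the model

$$Y=\mu(\eta)+\epsilon,\qquad \eta\sim p,\qquad \epsilon\sim \mathrm N(0,\Sigma),\tag{1.1}$$

with a *transfer function* $\mu:\mathbb R^k\to\mathbb R^d$. A Gaussian process prior on $\mu$ leads to the Gaussian process latent variable model (GP-LVM) of Lawrence (2005) and Titsias and Lawrence (2010). The squared exponential kernel is the default choice.

Kundu and Dunson (2014) used (1.1) for density estimation. Pati, Bhattacharya and Dunson (2011) studied the map from $\mu$ and the error variance to the density of $Y$ when $k=d=1$. They described its range through Gaussian convolutions and investigated posterior contraction for the density; see also Zhou et al. (2017) and Plummer et al. (2021). Among the extensions they proposed is latent factor modeling. There the interest lies in $\mu$, the factors and their number, and the first question is whether this map is one-to-one.

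Without restrictions it is not (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). If $k\ge2$ and $S$ is skew-symmetric, the twist

$$\Phi_\delta(x)=\exp(\delta|x|^2S)\,x\tag{1.2}$$

preserves $\mathrm N(0,I_k)$, so $\mu$ and $\mu\circ\Phi_\delta$ fit the data equally well. Analyticity does not exclude this example. If $p$ is unknown, any diffeomorphism of the latent space can be absorbed into it.

Positive results have therefore added structure. Khemakhem et al. (2020) use an observed auxiliary variable. Moran et al. (2022) and Xu et al. (2023) use anchor features, and Buchholz, Besserve and Schölkopf (2022) consider conformal maps. Manring and Huang (2026) treat analytic transfer functions with Laplace-like factors, whose densities have kinks. Kivva et al. (2022) treat piecewise affine transfer functions with Gaussian mixture factors. They assume $k\le d$ and a form of injectivity, and regard identifiability for $k>d$ as unlikely without stronger assumptions. These results do not cover the ordinary GP-LVM.

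In this article, we show that a typical draw from the squared exponential prior already has enough structure. The main contributions, all for $d\ge2$, are as follows.

(i) We define a class of *generic* transfer functions that has prior probability one. Within it, the law of $Y$ determines $k$, $\Sigma$, and $\mu$ up to a rigid motion (Theorem 5.1). The density $p$ is unknown and must have all moments finite. For $k\ge d$ it must also be a Schwartz function that is positive at some non-degenerate critical point of a projection of $\mu$. We assume neither injectivity of $\mu$, nor independence of the factors, nor a bound on $k$.

(ii) The key step is a rigidity theorem: a generic map into the plane is determined, among generic maps, by one arc of its caustic (Theorem 4.1). We continue the critical set into complex space and prove a Liouville theorem on the resulting Riemann surface.

(iii) When $p$ is identified too, the posterior is consistent for the whole parameter, up to rigid motion, at prior-almost every truth (Theorem 6.1). This covers the latent dimension and the length scales of the GP-LVM with Gaussian factors. For $k\ge2$ isotropic Gaussian factors and non-singular $\Sigma$, the error in recovering $\mu$ cannot be $o\{(\log n)^{-(k+4)/2}\}$ (Theorem 6.2).

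Some of the ideas have precedents elsewhere. Dhir, Power and van der Wilk (2024) use GP-LVM priors to compare causal models that the likelihood cannot separate. Anderes and Chatterjee (2009) recover a deformation of a rough isotropic field up to a rigid motion, from observations at known locations. Recovering an algebraic map from its critical values is Chisini's problem (Kulikov, 1999; Gallet et al., 2019). Our extension lemma adapts the classical derivation of Lefschetz-type theorems from vanishing theorems, using the $L_2$ estimates of Andreotti and Vesentini (1965).

Section 2 fixes notation, and Section 3 describes the model and the assumptions. The rigidity theorem is proved in Section 4 and identifiability in Section 5. Section 6 concerns the posterior, Section 7 treats special cases, and Section 8 discusses what remains open. The Appendix contains the remaining proofs.

## 2. Notations

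For $z\in\mathbb C^k$, write $z^2=\sum_i z_i^2$ and

$$\langle z\rangle=2+|z|,\qquad w(z)=\exp(2|\operatorname{Im}z|^2).$$

The product $a\cdot b$ is bilinear. The constant $C$ may change from line to line and may depend on the fixed functions under discussion. A quantity is *tame* if it is bounded by $\langle z\rangle^C$. The weight $w$ varies by a bounded factor on a ball of radius $1/\langle z\rangle$ about $z$. Hence, by Cauchy's estimates, if $F$ is entire and $|F|/w$ is tame, so is each $|\partial^\alpha F|/w$.

An entire map is *real* if it is real on $\mathbb R^k$. A *rigid motion* is a map $x\mapsto Ox+b$ with $O$ orthogonal. Points of the complex projective line $\mathbb P^1$ are written $[\lambda]$ with $\lambda\in\mathbb C^2\setminus\{0\}$.

Let $W:\mathbb R^k\to\mathbb R^d$ have independent centered Gaussian coordinates with covariance $e^{-|x-x'|^2}$. It is the restriction of the real entire map

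$$W(z)=e^{-z^2}\sum_\alpha Z_\alpha e_\alpha(z),\qquad e_\alpha(z)=(2^{|\alpha|}/\alpha!)^{1/2}z^\alpha,\tag{2.1}$$

where the $Z_\alpha$ are independent $\mathrm N(0,I_d)$ vectors. We have $\mathrm E|W_1(z)|^2=w(z)^2$. The process is stationary and ergodic on $\mathbb R^k$. The reproducing kernel Hilbert space (RKHS) of a coordinate contains $e^{-z^2}$ times every real polynomial, so $W$ has full support in $C^r$ on compact sets for every $r$.

## 3. The model and assumptions

Let $Y_1,Y_2,\dots$ be independent draws from (1.1), where $\eta$ and $\epsilon$ are independent and $d\ge2$. The parameter is $\theta=(k,\mu,p,\Sigma)$. Here $p$ is a Lebesgue density on $\mathbb R^k$ and $\Sigma$ is non-negative definite. Write $P_\theta$ for the law of $Y$ and $\nu$ for the mixing measure, that is, the law of $\mu(\eta)$.

### 3.1. Prior specification

Given $k$, we take

$$\mu=m+\Lambda W,\tag{3.1}$$

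with $m\in\mathbb R^d$ and $\Lambda$ an invertible $d\times d$ matrix. Both may be unknown. The unit length scale is no restriction: replacing $W(\eta)$ by $W(B\eta)$, with $B$ invertible, amounts to changing $p$.

### 3.2. Generic transfer functions

First let $\mu=(\mu_1,\mu_2):\mathbb C^k\to\mathbb C^2$ be real entire. Define

$$s_i(z,\lambda)=\lambda\cdot\partial_i\mu(z),\qquad X_0=\mathbb C^k\times\mathbb P^1,\qquad X_j=\{s_1=\dots=s_j=0\}\subset X_0 .$$

Thus $X=X_k$ consists of the pairs $(z,[\lambda])$ for which $z$ is a critical point of $\lambda\cdot\mu$. For $|\lambda|=1$, put $\lambda^\perp=(-\bar\lambda_2,\bar\lambda_1)$. In the chart $(z,t)\mapsto(z,[\lambda+t\lambda^\perp])$, the differential of $s_i$ at $t=0$ is

$$ds_i=\big(\nabla_zs_i(z,\lambda),\ s_i(z,\lambda^\perp)\big)\in\mathbb C^{k+1}.$$

Consider the following conditions, for some finite $N$.

- **(G1)** $|\mu(z)|\le\langle z\rangle^Nw(z)$ on $\mathbb C^k$, and $|\mu(x)|\le N(\log\langle x\rangle)^{1/2}$ on $\mathbb R^k$.
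- **(G2)** For $1\le j\le k$, all $z$, and all unit vectors $\lambda\in\mathbb C^2$ and $c\in\mathbb C^j$,
$$\sum_{i\le j}|s_i|+\Big|\sum_{i\le j}c_i\,ds_i\Big|\ge\langle z\rangle^{-N}w(z).$$
- **(G3)** $1+|\mu(z)|\ge\langle z\rangle^{-N}w(z)$ on $X$.
- **(G4)** The map $\psi(z,[\lambda])=(\mu(z),[\lambda])$ is one-to-one on the part of $X$ where $[\lambda]\ne[\bar\lambda]$.
- **(G5)** $|\nabla\mu_1(x)|+|\det\nabla^2\mu_1(x)|\ge\langle x\rangle^{-N}$ on $\mathbb R^k$. The real critical points of $\mu_1$ have distinct critical values and affinely span $\mathbb R^k$.

Now let $\mu:\mathbb C^k\to\mathbb C^d$ be real entire. Call $x\in\mathbb R^k$ a *contour point* if it is a non-degenerate critical point of $a\cdot\mu$ for some $a\in\mathbb R^d$. We call $\mu$ **generic** if $(a\cdot\mu,b\cdot\mu)$ satisfies (G1)–(G5) for Lebesgue-almost every $(a,b)\in\mathbb R^{2d}$, with $N$ depending on $(a,b)$, and if

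- **(G6)** $D\mu$ has rank $\min(k,d)$ at some real point and, when $k<d$, contour points are dense in $\mathbb R^k$.

**Theorem 3.1.** *For all $k\ge1$, $d\ge2$, $m$ and invertible $\Lambda$, the function (3.1) is almost surely generic.*

A proof is given in the Appendix. Since $W$ has full support, generic functions approximate every continuous function uniformly on compact sets.

### 3.3. Assumptions on the parameter

**Assumption 3.1.** *The transfer function $\mu$ is generic.*

**Assumption 3.2.** *The density $p$ has finite moments of all orders. If $k\ge d$, then $p$ is a Schwartz function that is positive at some contour point of $\mu$.*

**Remark 3.1.** A generic function has contour points by (G5). Thus every positive Schwartz density satisfies Assumption 3.2. The density is allowed to depend on $\mu$.

## 4. Rigidity of caustics

The caustic of a map into the plane is its set of critical values. If $x(t)$ is a curve of critical points of $\mu_1+t\mu_2$, then $\mu(x(t))$ traces an arc of the caustic, with normal $(1,t)$. Throughout, primes refer to a second map or parameter.

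**Theorem 4.1.** *Let $\mu:\mathbb C^k\to\mathbb C^2$ and $\mu':\mathbb C^{k'}\to\mathbb C^2$ be real entire maps satisfying (G1)–(G4). Suppose there are real analytic curves $x(t)\in\mathbb R^k$ and $x'(t)\in\mathbb R^{k'}$, on an open interval, such that*

$$(x(t),[1:t])\in X,\qquad(x'(t),[1:t])\in X',\qquad\mu(x(t))=\mu'(x'(t)).$$

*Then $k=k'$ and $\mu=\mu'\circ T$ for a rigid motion $T$.*

We shall continue the correspondence $x(t)\mapsto x'(t)$ to a holomorphic map $X\to X'$ and show that it is affine. The main work is to show that holomorphic functions of moderate growth on $X$ come from $\mathbb C^k$. We extend them one dimension at a time along $X_k\subset\dots\subset X_0$.

A function of $(z,\lambda)$ that is homogeneous of degree one in $\lambda$ is a section of the line bundle $L=\mathcal O(1)$ on $X_0$. Give $L$ the norm $\|s\|=|s|/\{|\lambda|w(z)\}$. Its curvature form is

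$$\omega=i\partial\bar\partial\big(4|\operatorname{Im}z|^2+\log|\lambda|^2\big)=2i\partial\bar\partial|z|^2+i\partial\bar\partial\log|\lambda|^2 .$$

We use $\omega$ as a complete Kähler metric on $X_0$. For a function $g$, $\|g\|$ means $|g|$.

**Lemma 4.1.** *Let $1\le j\le k$.*

*(i) $X_j$ is a closed complex submanifold of dimension $k+1-j$. Each of its points $(z_0,[\lambda])$ has a neighborhood in $X_0$, lying between the balls of radii $\langle z_0\rangle^{-C}$ and $\langle z_0\rangle^{-1}$, that is a polydisc in holomorphic coordinates beginning with $s_1/w(z_0),\dots,s_j/w(z_0)$. The coordinate map and its inverse have tame derivatives.*

*(ii) On $X_{j-1}$, $\|s_j\|$ is tame and $\|s_j\|\ge\langle z\rangle^{-C}\min\{1,\operatorname{dist}(\cdot,X_j)\}$.*

*(iii) If a holomorphic function or section $g$ on $X_{j-1}$ vanishes on $X_j$, then $g/s_j$ is holomorphic and $\|g\|/\|s_j\|\le\langle z\rangle^C\sup\|g\|$. The supremum is over the points of $X_{j-1}$ within distance $C/\langle z\rangle$.*

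*Proof.* Fix $\xi=(z_0,[\lambda])\in X_{j-1}$. By (G1), the functions $s_i/w(z_0)$ and their derivatives are tame within distance $1/\langle z_0\rangle$ of $\xi$. If $\|s_j(\xi)\|\le\langle z_0\rangle^{-N}/2$, then (G2) shows that the differential of the first $j$ of them has smallest singular value at least $\langle z_0\rangle^{-N}/2$. Complete these functions by orthonormal linear coordinates on the kernel of that differential.

By the inverse function theorem, the resulting map has an inverse with tame derivatives on a polydisc of radius $\langle z_0\rangle^{-C}$ about its value at $\xi$. Taking $\xi\in X_j$ gives (i). If $\|s_j(\xi)\|$ is smaller than this radius, setting the $j$th coordinate to zero produces a point of $X_j$ within $\langle z_0\rangle^C\|s_j(\xi)\|$ of $\xi$. This gives (ii).

For (iii), apply the Schwarz lemma in the $j$th coordinate on the half-size polydiscs of (i), and use (ii) elsewhere. ∎

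By (i), each $X_j$ has polynomial volume growth, and holomorphic functions on it satisfy the mean value inequality with tame constants. For $j\le k$, the manifold $X_{j-1}$ has no compact component. Indeed, $z$ would be constant on such a component, which is impossible because its dimension is at least two.

**Lemma 4.2.** *For every $z_0\in\mathbb C^k$ there is $(z,[\lambda])\in X$ with $|z-z_0|\le C(\log\langle z_0\rangle)^{1/2}$.*

*Proof.* Let $(z_0,[\lambda_0])\in X_{j-1}$, and suppose that $X_j$ has no point with $|z-z_0|\le\rho+1$. On the compact set $X_{j-1}\cap\{|z-z_0|\le\rho\}$, Lemma 4.1(ii) gives

$$\big|\log\|s_j\|\big|\le C\log(\langle z_0\rangle+\rho).$$

The function $-\log\|s_j\|-|z-z_0|^2$ is plurisubharmonic there, since its complex Hessian is $\omega/2-i\partial\bar\partial|z|^2\ge0$. Its value at the center is therefore at most its maximum on $|z-z_0|=\rho$. Hence $\rho^2\le2C\log(\langle z_0\rangle+\rho)$. Apply this for $j=1,\dots,k$ in turn. ∎

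Define the *type* of a function $u$ as the infimum of those $\tau>0$ for which $|u|e^{-\tau|z|^2}$ is bounded.

**Lemma 4.3.** *Let $g_1,g_2$ be entire functions of type less than one. If $\lambda_1g_1+\lambda_2g_2$ vanishes on some $X_j$, then $g_1=g_2=0$. In particular, an entire function of type less than one is determined by its values on $X$.*

*Proof.* Suppose $g=\lambda_1g_1+\lambda_2g_2$ vanishes on $X_j$ with $j\ge1$. Note that $|e^{-z^2}|/w(z)=e^{-|z|^2}$. By Lemma 4.1(iii), the holomorphic function $e^{-z^2}g/s_j$ on $X_{j-1}$ tends to zero at infinity. It vanishes by the maximum principle. Thus $g=0$ on $X_{j-1}$, and by induction on $X_0$. ∎

We use the following form of the Andreotti–Vesentini theorem (Demailly, 2012, Chapter VIII, Theorem 4.5). Let $(Z,\omega)$ be a complete Kähler manifold of dimension at least two. Let $E$ be a Hermitian holomorphic line bundle on $Z$ with curvature form at most $-c\omega$, where $c>0$. Then every smooth, square integrable, $\bar\partial$-closed $E$-valued $(0,1)$-form equals $\bar\partial\beta$ for a smooth square integrable section $\beta$. The cited theorem applies because the curvature operator on $(0,1)$-forms is at least $c(\dim Z-1)$.

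**Lemma 4.4.** *A holomorphic function $u$ of type $\tau<1$ on $X_j$ is the restriction of a unique entire function of $z$ of type $\tau$.*

*Proof.* Let $j\ge1$ and $\tau<\tau'<1$. We extend $u$ to $X_{j-1}$ with type at most $\tau'$.

Cover $X_0$ with bounded overlap by balls of radius $\langle z\rangle^{-C_1}$, with $C_1$ large. Take a subordinate partition of unity $\{\chi_l\}$ with tame derivatives. If the double of the $l$th ball meets $X_j$, it lies well inside a polydisc of Lemma 4.1(i). In that case let $u_l$ be the local extension of $u$ to $X_{j-1}$ that does not depend on the $j$th coordinate. Otherwise let $u_l=0$. Put $\tilde u=\sum_l\chi_lu_l$.

Close to $X_j$, only balls of the first kind contribute. For any one of them, indexed by $l_0$,

$$\bar\partial\tilde u=\sum_l(u_l-u_{l_0})\,\bar\partial\chi_l .$$

Each difference is holomorphic and vanishes on $X_j$. Hence $\alpha=\bar\partial\tilde u/s_j$ is a smooth $\bar\partial$-closed $L^{-1}$-valued form on $X_{j-1}$. The local argument for Lemma 4.1(iii) bounds its norm by a tame multiple of the supremum of $|u|$ within distance one. Consequently,

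$$\int_{X_{j-1}}\|\alpha\|^2e^{-2\tau'|z|^2}<\infty .$$

Multiply the squared norm of $L^{-1}$ by $e^{-2\tau'|z|^2}$. The curvature form becomes

$$-\omega+2\tau' i\partial\bar\partial|z|^2\le-(1-\tau')\omega .$$

Since $X_{j-1}$ is complete and has dimension at least two, there is a section $\beta$ with $\bar\partial\beta=\alpha$ and $\int\|\beta\|^2e^{-2\tau'|z|^2}<\infty$. The function $\tilde u-s_j\beta$ is holomorphic and equals $u$ on $X_j$. As $\|s_j\|$ is tame, the mean value inequality shows that it has type at most $\tau'$.

Repeating this step reaches $X_0$, where holomorphic functions do not depend on $[\lambda]$. The total increase in type can be made arbitrarily small. By Lemma 4.3, all the resulting extensions coincide, so their type is $\tau$. ∎

**Lemma 4.5.** *(i) The Riemann surface $X$ is connected.*

*(ii) If $u$ is holomorphic on $X$ and $\operatorname{Re}u\ge-K\langle z\rangle^2$, then $u$ is the restriction of a polynomial in $z$ of degree at most two.*

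*(iii) If $F$ is entire, $|F|/w$ is tame and $F=0$ on $X$, then $F=0$.*

*Proof.* (i) By Lemma 4.4, the indicator of a component extends to an entire function $U$ of type zero. Lemma 4.3 gives $U^2=U$ everywhere, so $U$ is constant.

(ii) We may take $K>0$. For each integer $r>K$, the function $e^{-u/r}$ extends to an entire function $U_r$ of type at most $K/r$. By uniqueness, $U_r=(U_{rl})^l$ for every integer $l\ge1$. The order of any zero of $U_r$ would be divisible by every $l$, so $U_r$ has no zeros. Write $U_r=e^{-q/r}$ with $q$ entire. Then $\operatorname{Re}q\ge-C\langle z\rangle^2$, so $q$ is a polynomial of degree at most two by the Borel–Carathéodory inequality. By (i), $u-q$ is constant.

(iii) Suppose $F=0$ on $X_j$ with $j\ge1$. By Lemma 4.1(iii), the functions $\lambda_1F/s_j$ and $\lambda_2F/s_j$ are holomorphic and tame on $X_{j-1}$. Extend them to entire functions $g_1,g_2$ of type zero. Then $\lambda_2g_1-\lambda_1g_2$ vanishes on $X_{j-1}$, so $g_1=g_2=0$ by Lemma 4.3. Thus $F=0$ on $X_{j-1}$, and we conclude by induction. ∎

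**Proof of Theorem 4.1.**

*Step 1: continuation.* The set $\{(\xi,\xi')\in X\times X':\psi(\xi)=\psi'(\xi')\}$ is closed and analytic. It has dimension one, since it contains the given arc and $[\lambda]$ is non-constant on the connected Riemann surfaces $X$ and $X'$. Let $\Gamma$ be an irreducible component containing the arc.

The projection from the normalization of $\Gamma$ to $X$ is holomorphic and non-constant, hence open. By (G4) for $\mu'$, it is one-to-one on the dense open set of points that lie over smooth points of $\Gamma$ and have $[\lambda]\ne[\bar\lambda]$. A continuous open map that is one-to-one on a dense open set is one-to-one. Thus $\Gamma$ is the graph of a holomorphic map

$$(z,[\lambda])\mapsto(z',[\lambda])$$

on an open set $\Omega\subset X$. Since $\Gamma$ is closed and $\mathbb P^1$ is compact, $|z'|\to\infty$ at every boundary point of $\Omega$ in $X$.

On $\Omega$ we have $\mu(z)=\mu'(z')$. Conditions (G1) and (G3), for both maps, therefore give

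$$\big||\operatorname{Im}z'|^2-|\operatorname{Im}z|^2\big|\le C\log\langle z\rangle+C\log\langle z'\rangle .\tag{4.1}$$

It follows that for each $v\in\mathbb R^{k'}$,

$$\operatorname{Re}(z'-v)^2=|z'-v|^2-2|\operatorname{Im}z'|^2\ge\tfrac12|z'|^2-C_v\langle z\rangle^2 .\tag{4.2}$$

*Step 2: $\Omega=X$.* Otherwise, by connectedness, $\Omega$ has a boundary point. Take a small disc $\Delta\subset X$ about it. By (4.2), for large $K$ the function $g=1/(z'^2+K)$ has positive real part on $\Omega\cap\Delta$ and tends to zero on $\partial\Omega\cap\Delta$. Extend $g$ by zero to $\Delta$.

Radó's theorem states that a continuous function that is holomorphic off its zero set is holomorphic. So $g$ is a non-constant holomorphic function on $\Delta$ with $\operatorname{Re}g\ge0$ and a zero. This contradicts the open mapping theorem.

*Step 3: $z'$ is a rigid motion of $z$.* By (4.2) and Lemma 4.5(ii), each $(z'-v)^2$ is a polynomial in $z$ of degree at most two. Taking differences in $v$ gives $z'=Q(z)$ on $X$, where $Q$ is a polynomial map of degree at most two. The right side of (4.1) is therefore $O(\log\langle z\rangle)$.

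Fix $\zeta\in\mathbb C^k$. By Lemma 4.2, $X$ has points with

$$z=R\zeta+O\{(\log R)^{1/2}\},\qquad R\to\infty .\tag{4.3}$$

Insert these in (4.1). The terms of order $R^4$ show that the quadratic part of $Q$ is real at every $\zeta\in\mathbb C^k$, and hence is zero. Writing $Q(z)=Oz+b$, the terms of order $R^2$ give $|\operatorname{Im}O\zeta|=|\operatorname{Im}\zeta|$ for all $\zeta$. Thus $O$ is real and $O^{\mathsf T}O=I_k$, so $k\le k'$. By symmetry, $k=k'$. The vector $b$ is real because $Q(x(t))=x'(t)$. Hence $T=Q$ is a rigid motion.

*Step 4.* Each coordinate $F$ of $\mu'\circ T-\mu$ vanishes on $X$. Since $w\circ T=w$, the ratio $|F|/w$ is tame. Lemma 4.5(iii) gives $\mu=\mu'\circ T$. ∎

## 5. Identifiability

Say that $p$ has *exponential polynomial form* if it is a finite sum $\sum_le^{q_l}$ with real polynomials $q_l$. Gaussian densities, finite Gaussian mixtures and maximum entropy densities on $\mathbb R^k$ under moment constraints have this form. We now state the main theorem.

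**Theorem 5.1.** *Let $d\ge2$, and let $\theta$ and $\theta'$ both satisfy Assumptions 3.1 and 3.2. If $P_\theta=P_{\theta'}$, then*

$$k=k',\qquad\Sigma=\Sigma',\qquad\mu=\mu'\circ T$$

*for a unique rigid motion $T$. If moreover $k<d$, or if $p$ and $p'$ both have exponential polynomial form, then $p=p'\circ T$ almost everywhere.*

We first remove the error. For almost every $a$, condition (G1) gives

$$t\,a\cdot\mu(x)\le\delta t^2+\frac{N^2}{4\delta}\log\langle x\rangle\qquad(t,\delta>0).$$

Since all moments of $\eta$ are finite, this bound and Jensen's inequality imply

$$t^{-2}\log\mathrm E\,e^{t\,a\cdot Y}\to\tfrac12a^{\mathsf T}\Sigma a\qquad(t\to\infty).$$

Hence $\Sigma=\Sigma'$. Dividing characteristic functions then gives $\nu=\nu'$. The next lemma specifies what must be extracted from $\nu$.

**Lemma 5.1.** *Let $\mu$ and $\mu'$ be generic. Suppose that for $a$ in an open ball $U\subset\mathbb R^d$, the functions $a\cdot\mu$ and $a\cdot\mu'$ have real critical points $x(a)$ and $x'(a)$, analytic in $a$, with*

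$$\mu(x(a))=\mu'(x'(a)).\tag{5.1}$$

*Then $k=k'$ and $\mu=\mu'\circ T$ for a unique rigid motion $T$.*

*Proof.* By Fubini's theorem, there is a basis $a,b_2,\dots,b_d$ of $\mathbb R^d$, with $a\in U$, such that all pairs $(a\cdot\mu,b_i\cdot\mu)$ and $(a\cdot\mu',b_i\cdot\mu')$ satisfy (G1)–(G5). Apply Theorem 4.1 to the curves $x(a+tb_i)$ and $x'(a+tb_i)$. We obtain $k=k'$ and rigid motions $T_i$ with

$$a\cdot\mu=a\cdot\mu'\circ T_i,\qquad b_i\cdot\mu=b_i\cdot\mu'\circ T_i .$$

By (G5), a rigid motion that preserves $a\cdot\mu$ fixes each of its critical points, and so is the identity. Thus the $T_i$ coincide, and $T$ is unique. ∎

By (G6) and analyticity, $D\mu$ has rank $\min(k,d)$ on an open set of full Lebesgue measure. Hence $\nu$ is singular if $k<d$ and absolutely continuous if $k\ge d$. Either both $k$ and $k'$ are less than $d$, or neither is.

### 5.1. Proof of Theorem 5.1 when $k,k'<d$

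Assume without loss of generality that $k'\le k$. Up to a null set, $\mathbb R^{k'}$ is covered by countably many balls $B'$ on which $\mu'$ is an analytic embedding. Since $\nu=\nu'$, for one of these balls the set $\{x:\mu(x)\in\mu'(B')\}$ has positive Lebesgue measure. Choose a density point $x_0$ in this set at which $D\mu$ has rank $k$.

Near $\mu(x_0)$, the manifold $\mu'(B')$ is the zero set of an analytic map $h$. The map $h\circ\mu$ vanishes on a set of positive measure near $x_0$, and hence on a ball about $x_0$. Therefore $k=k'$, and near $x_0$ we have $\mu=\mu'\circ\Phi$ for a local analytic diffeomorphism $\Phi$.

By (G6), the domain of $\Phi$ contains a contour point. The implicit function theorem provides an analytic branch $x(a)$ of critical points through it. Then (5.1) holds with $x'(a)=\Phi(x(a))$, and Lemma 5.1 applies.

To identify $p$, it suffices to show that $\mu$ is one-to-one outside a null set. If it were not, the same argument with $\mu'=\mu$ would give a diffeomorphism $\Phi$ between disjoint open sets with $\mu=\mu\circ\Phi$. For an open set of $a$, the function $a\cdot\mu$ would then have two critical points with the same value. This contradicts (G5). ∎

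### 5.2. Proof of Theorem 5.1 when $k,k'\ge d$

Here the support of $\nu$ may be all of $\mathbb R^d$. We read the caustic from the oscillations of the characteristic function instead.

**Lemma 5.2.** *Let $F$ be the first coordinate of a real entire map satisfying (G1) and (G5), and let $p$ be a Schwartz function. As $t\to\infty$,*

$$\Big(\frac t{2\pi}\Big)^{k/2}\int e^{itF(x)}p(x)\,dx=\sum_c\gamma_c\,e^{itF(c)}+o(1),\qquad\gamma_c=\frac{p(c)\,e^{i\pi\operatorname{sgn}\nabla^2F(c)/4}}{|\det\nabla^2F(c)|^{1/2}}.$$

*The sum is over the real critical points of $F$, $\operatorname{sgn}$ denotes the signature, and $\sum_c|\gamma_c|<\infty$.*

A proof is given in the Appendix. Take $F=a\cdot\mu$, so that the integral is $\hat\nu(ta)$. Since critical values are distinct, for almost every $a$ and every $v\in\mathbb R$,

$$\lim_{R\to\infty}\frac1R\int_0^R\Big(\frac t{2\pi}\Big)^{k/2}\hat\nu(ta)e^{-itv}\,dt=\begin{cases}\gamma_c,&v=F(c)\text{ for a critical point }c,\\0,&\text{otherwise.}\end{cases}\tag{5.2}$$

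Assume without loss of generality that $k\le k'$. By Assumption 3.2, there is an analytic branch $x(a)$ of non-degenerate critical points, defined on a ball, with $p(x(a))>0$. Put $v(a)=a\cdot\mu(x(a))$. For almost every $a$ in this ball, the limit (5.2) is non-zero at $v(a)$. If $k'>k$, Lemma 5.2 for $\theta'$ would make it zero. Hence $k=k'$, and $v(a)$ is a critical value of $a\cdot\mu'$ at a non-degenerate critical point.

The non-degenerate critical points of the functions $a\cdot\mu'$ lie on countably many analytic branches $x'(a)$, each defined on a ball. For one of them, $v(a)=a\cdot\mu'(x'(a))$ on a set of positive measure, and hence on a ball $U$. Taking the gradient in $a$ gives (5.1), because $x(a)$ and $x'(a)$ are critical points. Lemma 5.1 now yields $\mu=\mu'\circ T$.

It remains to identify $p$ when both densities have exponential polynomial form. Comparing the coefficients in (5.2) gives $p(x(a))=p'(Tx(a))$ for almost every $a\in U$, and by continuity for all $a\in U$. Write

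$$p-p'\circ T=\sum_lc_le^{q_l},$$

with $c_l\ne0$ and distinct polynomials $q_l$ vanishing at zero. This entire function vanishes on an arc $x(a+tb_2)$ from the proof of Lemma 5.1. By Lemma 4.5(i), it vanishes on the corresponding surface $X$.

Choose $\zeta\in\mathbb C^k$ at which the leading homogeneous part of each $q_l-q_{l'}$, $l\ne l'$, has non-zero real part. Along the points (4.3), one term of a non-empty sum would dominate all the others. The sum is therefore empty. ∎

**Remark 5.1.** The contour point condition cannot simply be dropped when $k\ge d$. Let $p$ be smooth, with compact support on which $D\mu$ has rank $d$. Then $\nu$ has a smooth compactly supported density. By full support and ergodicity, almost every draw $\mu'$ from the prior attains every value at a point where $D\mu'$ has rank $d$. A partition of unity then lifts $\nu$ to a smooth compactly supported latent density for $\mu'$.

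## 6. Posterior consistency and its speed

**Assumption 6.1.** *Under the prior $\Pi$, the function $\mu$ has the form (3.1), with $W$ independent of $(m,\Lambda,p,\Sigma)$ given $k$. Almost surely $p$ has finite moments of all orders and, if $k\ge d$, is a Schwartz function of exponential polynomial form.*

The prior on $(k,m,\Lambda,p,\Sigma)$ is otherwise arbitrary. For $\varepsilon,R>0$, let $\mathcal U_{\varepsilon,R}(\theta_0)$ be the set of $\theta$ with $k=k_0$ and

$$\sup_{|x|\le R}|\mu(Tx)-\mu_0(x)|+\|p\circ T-p_0\|_1+\|\Sigma-\Sigma_0\|<\varepsilon$$

for some rigid motion $T$.

**Theorem 6.1.** *Let $d\ge2$ and let Assumption 6.1 hold. For $\Pi$-almost every $\theta_0$ and all $\varepsilon,R>0$,*

$$\Pi\{\mathcal U_{\varepsilon,R}(\theta_0)\mid Y_1,\dots,Y_n\}\to1\qquad P_{\theta_0}\text{-almost surely}.$$

*Proof.* We follow the argument of Doob (1949). The parameter space is Polish when entire maps carry the topology of locally uniform convergence and densities carry the $L_1$ topology. By Theorem 3.1, there is a Borel set $\Theta_0$ of prior probability one on which all conclusions of Theorem 5.1 apply.

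Let $V$ be open, and let $V^*$ be the open set of all its images under rigid motions. The Borel map $\theta\mapsto P_\theta$ sends $\Theta_0\cap V^*$ and $\Theta_0\setminus V^*$ to disjoint analytic sets. By Lusin's separation theorem, the indicator $1_{V^*}(\theta)$ is a Borel function of $P_\theta$ on $\Theta_0$.

Now $P_\theta$ is the almost sure weak limit of the empirical measures. The martingale convergence theorem therefore gives $\Pi(V^*\mid Y_1,\dots,Y_n)\to1_{V^*}(\theta)$ almost surely under the joint law. Let $V$ run through a countable base and apply Fubini's theorem. ∎

The twists (1.2) are excluded by genericity, but they can be imitated closely on the region where the latent variables fall. This limits the speed of any method.

**Theorem 6.2.** *Let $k\ge2$ and $\mu=W$. Let $p$ be a known centered isotropic Gaussian density, and let $\Sigma$ be known and positive definite. If $r_n=o\{(\log n)^{-(k+4)/2}\}$, then for all estimators $\hat\mu_n$,*

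$$\Pr\Big\{\inf_{O\text{ orthogonal}}\ \sup_{|x|\le1}|\hat\mu_n(x)-W(Ox)|\le r_n\Big\}\to0$$

*under the joint law of $W$ and the data.*

The proof is in the Appendix.

## 7. Special cases

Throughout this section, $d\ge2$ and transfer functions are generic.

### 7.1. Gaussian factors and automatic relevance determination

Consider $Y=m+\Lambda W(B\eta)+\epsilon$, with $\eta\sim\mathrm N(0,I_k)$ and $B=\operatorname{diag}(A_1,\dots,A_k)$, where all $A_i>0$. In our parametrization, $p$ is the $\mathrm N(0,B^2)$ density, so Theorem 5.1 applies for every $k$. The identity $p=p'\circ T$ forces $T$ to be linear, with $B'^2=TB^2T^{\mathsf T}$.

Hence $k$ and the unordered inverse length scales $A_1,\dots,A_k$ are identified. If the $A_i$ are distinct, $T$ is a signed permutation, so the latent axes are identified even though the factors are Gaussian. Theorem 6.1 gives consistency for these quantities at prior-almost every truth. Both theorems also allow finite Gaussian mixtures for $p$, as in finite versions of the warped mixtures of Iwata, Duvenaud and Ghahramani (2013).

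### 7.2. Uniform factors

Let $k<d$, and take uniform latent variables and an unknown inverse length scale $A$. This is the multivariate version of the model of Pati, Bhattacharya and Dunson (2011), with $p$ uniform on $[0,A]^k$. Theorem 5.1 identifies $k$, $A$ and $\Sigma$, and identifies the transfer function up to the symmetries of the cube.

### 7.3. Independent factors

Suppose that $p$ is identified by Theorem 5.1, and that under both parameters the factors are independent with at most one of them Gaussian. By the identifiability theorem for linear independent component analysis (Comon, 1994), $T$ is a signed permutation followed by a translation. This gives identifiability of non-linear independent component analysis without auxiliary variables. For Schwartz densities of exponential polynomial form, it includes the overcomplete case $k>d$.

## 8. Discussion

The squared exponential prior has full support, so it can approximate each of the many transfer functions that explain a given distribution. Under Assumption 3.2, at most one of them is generic, up to a rigid motion. The reason is that the growth of a generic function in imaginary directions records the Euclidean geometry of the latent space, as (4.1) shows.

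These results have limits. Theorem 5.1 compares two generic functions. Theorem 6.1 concerns prior-almost every truth and does not establish consistency at a prescribed function. Theorem 6.2 shows that latent coordinates may be poorly determined even in very large samples, and we have no matching upper bound.

Three cases are not covered. For $d=1$ the critical set is discrete, so there is no surface along which to continue. Uniform factors with $k\ge d$ fall outside Assumption 3.2. Finally, the proof depends on the complex growth of the squared exponential process and does not apply to Matérn priors.

## Appendix

### A.1. Proof of Theorem 3.1

Fix linearly independent $a,b\in\mathbb R^d$. Up to an additive constant, $(a\cdot\mu,b\cdot\mu)$ is an invertible real linear image $V$ of a two-dimensional process (2.1). Let

$$J(z)=w(z)^{-1}\big(\partial^\alpha V(z)\big)_{|\alpha|\le2}\in\mathbb C^M$$

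be its normalized 2-jet. We have $\mathrm E\int_{\mathbb C^k}|V|^2w^{-2}\langle z\rangle^{-2k-1}<\infty$. The mean value inequality on balls of radius $1/\langle z\rangle$ therefore gives the first part of (G1). It also gives a non-random $C_0$ such that, almost surely for all large $R$, the map $J$ and its Lipschitz constant are bounded by $R^{C_0}$ on $\{|z|\le R\}$. The second part of (G1) follows from stationarity, the Gaussian tail of the supremum over a unit cube, and the Borel–Cantelli lemma.

**Lemma A.1.** *Let $\mathcal C\subset\mathbb C^M$ be a complex algebraic cone of codimension at least $k+1$. Almost surely there is $N$ such that $\operatorname{dist}(J(z),\mathcal C)\ge\langle z\rangle^{-N}$ for all $z\in\mathbb C^k$.*

*Proof.* We work on $\{|z|\le R\}$ for large integers $R$, on the event that the bounds above hold. All exponents below are non-random. We use the following volume bound (Wongkew, 1993). For a fixed real algebraic set of codimension at least $r$ in $\mathbb R^q$ and $\varepsilon\le1\le\rho$, its $\varepsilon$-neighborhood meets a ball of radius $\rho$ in volume $O(\rho^{q-r}\varepsilon^r)$.

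*Near the real subspace.* For real $x$, the vector $J(x)$ has a fixed non-degenerate Gaussian law on $\mathbb R^M$. The set $\mathcal C\cap\mathbb R^M$ has codimension at least $k+1$. So $J(x)$ lies within $2\varepsilon$ of it with probability at most $R^C\varepsilon^{k+1}$. A net of mesh $\varepsilon R^{-C_0}$ in the real ball has at most $R^C\varepsilon^{-k}$ points. Taking $\varepsilon=R^{-N_1}$ with $N_1$ large, the Borel–Cantelli lemma gives

$$\operatorname{dist}(J(x),\mathcal C\cap\mathbb R^M)\ge R^{-N_1}$$

on the real ball, for all large $R$.

The Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7) bounds a power of $\operatorname{dist}(\cdot,\mathcal C\cap\mathbb R^M)$ by a multiple of $\operatorname{dist}(\cdot,\mathcal C)$ on the real unit sphere. By homogeneity, $\operatorname{dist}(J(x),\mathcal C)\ge R^{-N_2}$. By the Lipschitz bound, half of this lower bound persists for $|\operatorname{Im}z|\le R^{-N_3}$.

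*Away from the real subspace.* Let $y=\operatorname{Im}z$ satisfy $|y|\ge R^{-N_3}$. We claim that $J(z)$ has a density at most $R^C$ on $\mathbb R^{2M}$. It suffices to realize each normalized complex scalar 2-jet of norm one at $z$ by a real element of the RKHS of norm at most $R^C$. Indeed, this bounds the smallest eigenvalue of the covariance below by $R^{-C}$. Put

$$K(u)=\frac{e^{-(u-\bar z)^2}}{w(z)},\qquad\ell(u)=\frac{y\cdot(u-\bar z)}{2i|y|^2}.$$

The function $\ell^3K/w(z)$ equals one at $z$, and its first two derivatives there are at most $R^C$. So there is a quadratic polynomial $q$, with coefficients at most $R^C$, such that $g=q\ell^3K$ has the required jet at $z$. The 2-jet of $g$ at $\bar z$ is zero. Hence the real entire function $g(u)+\overline{g(\bar u)}$ has the required jet too.

Moreover, $g$ is a linear combination, with coefficients at most $R^C/w(z)$, of the derivatives of $e^{-(u-\bar z)^2}$ in $\bar z$ of order at most five. Each has norm at most $R^Cw(z)$ in the complexified RKHS. This proves the claim.

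It follows that $J(z)$ lies within $2\varepsilon$ of $\mathcal C$ with probability at most $R^C\varepsilon^{2k+2}$. A net in this region now has at most $R^C\varepsilon^{-2k}$ points. Taking $\varepsilon$ to be a large negative power of $R$ and applying the Borel–Cantelli lemma completes the proof. ∎

We also use Bulinskaya's lemma (Azaïs and Wschebor, 2009, Proposition 6.11). It states that a $C^1$ random field from an open subset of $\mathbb R^q$ to $\mathbb R^{q'}$, with $q'>q$ and locally uniformly bounded one-point densities, almost surely has no zero. We now verify the remaining conditions.

*(G2).* Write $\partial_c=\sum_{i\le j}c_i\partial_i$. For fixed $(\lambda,c)$, the left side of (G2) vanishes exactly when

$$\lambda\cdot\partial_iV=0\quad(i\le j),\qquad\partial_cV=0,\qquad\lambda\cdot\partial_c\partial_lV=0\quad(l\le k).$$

These are $j+1+k$ independent linear conditions on the jet. The union of their solution spaces over the $j$-dimensional variety $\mathbb P^1\times\mathbb P^{j-1}$ is an algebraic cone $\mathcal C$ of codimension at least $k+1$. By compactness in $(\lambda,c)$, the left side of (G2) is at least a constant times $w(z)\operatorname{dist}(J(z),\mathcal C)$. Apply Lemma A.1.

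*(G3).* The cone $\{V=0,\ \operatorname{rank}DV\le1\}$ has codimension $2+(k-1)$. On $X$, its distance from $J(z)$ is at most $|V(z)|/w(z)$. Apply Lemma A.1, and note that adding a constant to $V$ changes $1+|V|$ by a bounded factor.

*(G4).* The cone $\{DV=0\}$ has codimension $2k\ge k+1$, so $DV$ never vanishes. Suppose $[\lambda]\ne[\bar\lambda]$. If both $(z,[\lambda])$ and $(\bar z,[\lambda])$ were in $X$, then $\lambda\cdot DV(z)=\bar\lambda\cdot DV(z)=0$, which is impossible.

A failure of (G4) therefore involves points $z_1,z_2$ such that $z_1,z_2,\bar z_1,\bar z_2$ are distinct. Real polynomials interpolate arbitrary complex jets at such $z_1,z_2$. With $\lambda=(1,t)$, the field

$$\big(\lambda\cdot DV(z_1),\ \lambda\cdot DV(z_2),\ V(z_1)-V(z_2)\big)$$

is thus non-degenerate Gaussian in $\mathbb R^{4k+4}$. It has $4k+2$ real parameters, so almost surely it has no zero.

*(G5).* For the inequality, apply Lemma A.1 to the cone $\{\nabla V_1=0,\ \det\nabla^2V_1=0\}$. At a real point, the distance to this cone is at most a constant times $|\nabla V_1|+|\det\nabla^2V_1|^{1/k}$. Critical values are distinct by Bulinskaya's lemma applied to

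$$\big(\nabla V_1(x_1),\ \nabla V_1(x_2),\ V_1(x_1)-V_1(x_2)\big),\qquad x_1\ne x_2 .$$

By full support, with positive probability $V_1$ has a local maximum in each of $k+1$ small balls in general position. By ergodicity, this happens almost surely in some translate of these balls.

*(G6).* At each rational $x$, the 2-jet of $\mu$ has a density, so $D\mu(x)$ almost surely has full rank. If $k<d$, choose a unit vector $a$ orthogonal to its range, as a measurable function of $D\mu(x)$. Conditionally on $D\mu(x)$, the Hessian of $a\cdot\mu$ at $x$ has a density. Hence $x$ is almost surely a contour point.

All these conditions define Borel sets in $(\mu,a,b)$, and Fubini's theorem completes the proof. ∎

### A.2. Proof of Lemma 5.2

All derivatives of $F$ are tame on $\mathbb R^k$. By (G5) and the inverse function theorem, each critical point $c$ is at distance at least $\langle c\rangle^{-C}$ from the others, the inverse of $H_c=\nabla^2F(c)$ is tame, and

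$$|\nabla F(x)|\ge\langle x\rangle^{-C}\min\big\{1,\ \inf_c|x-c|\big\}.$$

In particular, the number of critical points in a ball grows polynomially in its radius, so $\sum_c|\gamma_c|<\infty$.

Take disjoint balls of radius $\langle c\rangle^{-C_1}$ about the critical points, with $C_1$ large. Take cutoffs $\chi_c$ supported in these balls, equal to one on the half-size balls, and with tame derivatives. The function $(1-\sum_c\chi_c)p$ is Schwartz, and $1/|\nabla F|$ is tame on its support. Repeated integration by parts shows that it contributes $O(t^{-r})$ for every $r$.

On the ball about $c$, write $F(x)=F(c)+\frac12(x-c)^{\mathsf T}H(x)(x-c)$ by Taylor's formula, with $H(x)$ symmetric and $H(c)=H_c$. The substitution $u=\{H_c^{-1}H(x)\}^{1/2}(x-c)$ turns $F$ into $F(c)+\frac12u^{\mathsf T}H_cu$. For large $C_1$, this substitution and its inverse have tame derivatives. If $g_c$ is the transformed amplitude, Parseval's formula gives

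$$\Big(\frac t{2\pi}\Big)^{k/2}\int e^{itu^{\mathsf T}H_cu/2}g_c(u)\,du=\gamma_c+O\Big(\frac{\|H_c^{-1}\|}{t\,|\det H_c|^{1/2}}\int|\xi|^2|\hat g_c(\xi)|\,d\xi\Big).$$

The error is at most $t^{-1}\langle c\rangle^C$ times the supremum of finitely many derivatives of $p$ near $c$. Since $p$ is Schwartz, these errors sum to $O(t^{-1})$. ∎

### A.3. Proof of Theorem 6.2

Let $S\ne0$ be real and skew-symmetric. Extend (1.2) to $\Phi_\delta(z)=\exp(\delta z^2S)z$, which preserves $z^2$. Write $W=e^{-z^2}G$ as in (2.1), so that $W\circ\Phi_\delta=e^{-z^2}G\circ\Phi_\delta$. Choose $\rho=C_1(\log n)^{1/2}$ with $\Pr(|\eta|>\rho)\le n^{-2}$. Let $N=\lceil C_2\log n\rceil$, with $C_2$ chosen below, and let $\delta=o(N^{-(k+4)/2})$. With $\pi_N$ denoting Taylor truncation at degree $N$, define

$$W^\delta=e^{-z^2}\{\pi_N(G\circ\Phi_\delta)+G-\pi_NG\}.$$

*The laws of $W^\delta$ and $W$ are close.* The generator $\mathcal L=z^2(Sz)\cdot\nabla$ of the flow raises degrees by two. Therefore

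$$\pi_N(G\circ\Phi_\delta)=\exp(\delta\pi_N\mathcal L)\,\pi_NG .$$

Regard the $e_\alpha$ as orthonormal. On polynomials of degree $O(N)$, multiplication by $z_i$ and differentiation have norm $O(N^{1/2})$, so $\|\pi_N\mathcal L\|=O(N^2)$. Thus $W^\delta$ is obtained from $W$ by applying a matrix $I+O(\delta N^2)$ to $O(N^k)$ standard Gaussian coefficients. The Kullback–Leibler divergence between the two laws is $O(\delta^2N^{k+4})=o(1)$.

*They generate nearly the same data.* With probability tending to one, $|G|\le e^{C\rho^2}$ on the complex ball of radius $3\rho$. Since $\delta\rho^2\to0$, the map $\Phi_\delta$ sends the ball of radius $2\rho$ into this ball. Cauchy's estimates for the two Taylor remainders give, for large $C_2$,

$$\sup_{x\in\mathbb R^k,\ |x|\le\rho}|W^\delta(x)-W(\Phi_\delta(x))|\le2e^{C\rho^2}2^{-N}\le n^{-2}.\tag{A.1}$$

The functions $W\circ\Phi_\delta$ and $W$ generate the same law. On the event (A.1), the laws of the sample under $W^\delta$ and under $W$ therefore differ by $O(1/n)$ in total variation.

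Generate the data under $W$, and let $E_\delta$ be the event in the theorem with $W^\delta$ in place of $W$ as the target. The two preceding paragraphs show that

$$\Pr(E_\delta)=\Pr(E_0)+o(1).\tag{A.2}$$

*The targets are separated.* Put $a_j(\mu)=\int_{|x|\le1}|x|^{2j}x\,\mu_1(x)\,dx$. The functional $h=a_0\cdot a_1$ is invariant under orthogonal maps and is locally Lipschitz in the supremum norm on the unit ball. A change of variables shows that the derivative of $a_j(W\circ\Phi_\delta)$ at $\delta=0$ is $-Sa_{j+1}(W)$. Hence

$$\frac{d}{d\delta}h(W\circ\Phi_\delta)\Big|_{\delta=0}=-a_0(W)\cdot Sa_2(W).$$

This is almost surely non-zero, because $(a_0(W),a_2(W))$ is a non-degenerate Gaussian vector by full support.

Choose $\delta_n=o(N^{-(k+4)/2})$ with $r_n+n^{-2}=o(\delta_n)$, and fix an integer $K$. By the last display and (A.1), the pairwise intersections of $E_{\delta_n},E_{2\delta_n},\dots,E_{K\delta_n}$ have probability tending to zero. Then (A.2) gives $\limsup_n\Pr(E_0)\le1/K$. Since $K$ is arbitrary, the theorem follows. ∎
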